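# Ordonnancement par fenêtres de temps de tâches typées : deux dichotomies de complexité

Claude

*Autonomous unpublished manuscript*

**Résumé**

Nous classons la complexité de la coloration pondérée lorsque chaque type de tâche peut être répété à volonté, avec des durées quelconques, deux tâches de même type étant incompatibles. Pour toute classe de graphes de types fermée par sous-graphes, le problème est polynomial ou fortement NP-difficile. Il en va de même pour la coloration des arêtes de multigraphes. Dans les deux cas, la frontière est décrite par des suites explicites de forêts.

**Mots-clés :** Coloration pondérée ; Dichotomie ; Coloration d'arêtes ; Ordonnancement par lots.

# Time slot scheduling with job types: complexity dichotomies for subgraph-closed classes

**Abstract**

In time slot scheduling, jobs are partitioned into stable sets of an incompatibility graph, and each set costs the length of its longest job. We classify the complexity of this problem when jobs come in types. A type may have any number of jobs, of arbitrary lengths, and jobs of the same type are incompatible.

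For every subgraph-closed class of type graphs, the problem is strongly NP-hard if the class contains one of three explicit sequences of forests, and polynomial otherwise. For edge coloring of multigraphs whose underlying graphs range over a subgraph-closed class, the same holds with two sequences. This second dichotomy extends to jobs that use at most $d$ exclusive resources, for any fixed $d$. Its main ingredient is a polynomial algorithm for a fixed number of processors and a fixed number of resources per job. We also show that the ordinary problem is strongly NP-hard on $P_4$-sparse graphs.

**Keywords:** Weighted coloring; Max-coloring; Dichotomy; Edge coloring; Batch scheduling.

## 1 Introduction

Let $G=(V,E)$ be a graph whose nodes are jobs and whose edges join incompatible jobs. Each job $v$ has a positive integer weight $w(v)$, its processing time. A *schedule* is a partition $\mathcal S=(S_1,\dots,S_k)$ of $V$ into any number of stable sets, called slots. Its cost is

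$$C(\mathcal S)=\sum_{i=1}^k \max\{w(v):v\in S_i\}.$$

Minimizing this cost is the weighted coloring problem of Guan and Zhu [11]. Demange, de Werra, Monnot and Paschos [7] call it *Time Slot Scheduling* (TSS).

It is shown in [7] that TSS is NP-hard on bipartite graphs, on their line graphs and on split graphs, and that it is polynomial on cographs. Graphs without three independent nodes form another polynomial case [5]. Later work added further classes to the list, such as interval graphs [10], planar bipartite graphs [8] and trees [3]. These results give points on each side of the border of tractability, but do not describe the border. We determine it for all subgraph-closed classes, in both the node and the edge model of [7], when jobs may be repeated.

A *replication* of a graph $\Gamma$ replaces each node, or *type*, by a possibly empty clique of jobs. Two such cliques are completely joined if their types are adjacent, and have no edges between them otherwise. Jobs are listed individually and have arbitrary weights. We consider two problems.

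- In $\mathrm{TSS}(\mathcal G)$, the input is a weighted replication of a given graph $\Gamma\in\mathcal G$.
- In $\mathrm{ETSS}(\mathcal H)$, the input is a weighted replication of the line graph $L(H)$ of a given graph or hypergraph $H\in\mathcal H$. The nodes of $H$ are *resources*, each job uses the resources of one edge, and jobs sharing a resource are incompatible. For graphs, this is weighted edge coloring of multigraphs.

We write $P_k$ for the path on $k$ nodes, $+$ for disjoint union, and $n\Gamma$ for $n$ disjoint copies of $\Gamma$. The tree $Y_n$ consists of a center and $n$ legs of two edges each. The tree $Y_n^+$ has one further leg, of three edges. Finally, $T_n=L(Y_n)$ is a clique on $n$ nodes with a pendant node attached to each of them. Our main results are the following.

**Node model (Proposition 10).** Let $\mathcal G$ be closed under subgraphs. If $\mathcal G$ contains all $nP_4$, or all $Y_n+P_4$, or all $Y_n^+$, then $\mathrm{TSS}(\mathcal G)$ is strongly NP-hard. Otherwise it is polynomial.

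**Edge model (Corollary 3).** Let $\mathcal H$ be a class of graphs closed under subgraphs. If $\mathcal H$ contains all $nP_5$ or all $Y_n$, then $\mathrm{ETSS}(\mathcal H)$ is strongly NP-hard. Otherwise it is polynomial. Proposition 6 extends this to hypergraphs of any fixed rank.

The edge model rests on the following result (Proposition 2). If a slot may hold at most $b$ jobs and each job uses at most $d$ resources, with $b$ and $d$ fixed, then an optimal schedule can be found in polynomial time.

The case $b=2$ is a matching problem [5], and edge coloring with unit weights and fixed $b$ was solved by Alon [1]. For general weights and fixed $b$, Bampis et al. [4] give approximation algorithms. The closest exact result is due to Weiß et al. [13]. It treats a fixed number of job families in which each job has a bounded number of incompatible partners in the other families. With repeated jobs there is no such bound, and we use a different method.

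Section 2 collects general facts, and Section 3 gives the algorithm for fixed $b$ and $d$. Section 4 shows how a repeated $P_4$ makes the problem hard. Sections 5 and 6 prove the two dichotomies.

## 2 General properties

Let $t_1>\dots>t_L>0$ be a list of integers containing all the weights. Put $t_{L+1}=0$ and $\lambda_i=t_i-t_{i+1}$. A job or a slot has *level* $i$ if its length is $t_i$. For a set $X$ of jobs, $X(i)$ denotes the number of its jobs of level at most $i$.

A *frame* is a family of empty slots with lengths in the list, numbered by nonincreasing length. Its *profile* is the sequence $(f_i)$, where $f_i$ counts the slots of level at most $i$. Every nondecreasing sequence of nonnegative integers is a profile. The total length of the frame is

$$\sum_i\lambda_if_i. \tag{1}$$

A set of jobs *fits* a frame if each job can be placed in a slot at least as long as itself, with no two incompatible jobs together. The optimal cost is the least length of a frame that $V$ fits. Placing jobs by nonincreasing weight shows:

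**(F)** A clique $X$ fits a set of slots if and only if, for every $i$, at least $X(i)$ of these slots have level at most $i$.

Our reductions start from VERTEX COVER or CLIQUE [12], on a graph $F$ with nodes $1,\dots,N$ and $M$ edges. We specify the levels and the $\lambda_i$ rather than the weights. All numbers will be polynomially bounded.

A *module* is a set $D$ of nodes such that each node outside $D$ is adjacent to all of $D$ or to none of it. A *cograph* is a graph without an induced $P_4$. Replications of cographs are cographs.

**Proposition 1.** *A module $D$ of $G$ that induces a cograph can be replaced, in polynomial time, by a weighted clique with the same outside neighbors. The optimal cost is unchanged, and optimal schedules can be converted back.*

**Proof.** Color $D$ greedily by nonincreasing weight. By the proof of Proposition 21 in [7], the number of classes of weight at least $t$ equals the clique number $\omega_t$ of $\{v\in D:w(v)\ge t\}$, for every $t$. Give the new clique one job per class, with the weight of that class.

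A schedule of the new graph yields a schedule of $G$ of the same cost, by substituting the classes. Conversely, in a schedule of $G$, the slots meeting $D$ contain no outside neighbor of $D$. At least $\omega_t$ of them have length at least $t$. By (F), the new clique fits these slots once $D$ is removed. ∎

Thus a module of the type graph that induces a cograph may be *contracted* to a single type.

**Lemma 1.** *Let $J_1,J_2,J_3,J_4$ be the consecutive cliques of a replication of $P_4$. If they fit a frame, then for all $i<j$,*

$$f_i+f_j\ \ge\ J_1(i)+J_4(i)+J_2(j)+J_3(j).$$

**Proof.** Consider the jobs counted on the right. A slot of level at most $i$ holds at most two of them. Each of the other $f_j-f_i$ slots of level at most $j$ holds at most one, because $J_2\cup J_3$ is a clique. ∎

## 3 A fixed number of processors

In this section each of the $n$ jobs $v$ has a set $R(v)\subseteq\{1,\dots,m\}$ of at most $d$ resources, and $m\le dn$. A *batch* is a set of at most $b$ jobs with pairwise disjoint resource sets.

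**Proposition 2.** *For fixed $b$ and $d$, a partition of the jobs into batches of minimum cost can be found in polynomial time.*

We shall scan the jobs from the shortest to the longest. A job that has been scanned but not scheduled will join a batch containing a job at least as long, so its weight no longer matters. There are, however, exponentially many possible sets of such waiting jobs. We show that polynomially many of them represent all the others.

### 3.1 An exchange lemma

Let $z$ and $\kappa$ be constants, depending on $b$ and $d$, that will be fixed below. Let $p>\max\{m,\kappa\}$ be a prime with $p=O(m)$.

A *code* $h$ is specified by a set $Z$ of at most $z$ resources and by integers $1\le a<p$ and $0\le c<p$. Each resource in $Z$ receives a private label, given to no other resource. Each $r\notin Z$ receives the public label

$$h(r)=((ar+c)\bmod p)\bmod\kappa .$$

There are polynomially many codes. For uniformly random $(a,c)$, two distinct resources receive the same label with probability at most $1/\kappa$ (Carter and Wegman [6]).

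Given a code and a partition into batches, call a job $v$ *good* if $h(R(v))\cap h(R(u))=\emptyset$ for every other job $u$ of its batch. Call it *bad* otherwise.

**Lemma 2.** *The constants $z$ and $\kappa$ can be chosen so that the following holds. Let a set of jobs be partitioned into batches, and let $P$ be a subset of these jobs. Then there are a code $h$ and a permutation of the jobs of $P$ among their places, after which we still have a partition into batches and every job of $P$ is good.*

**Proof.** We may assume $P\neq\emptyset$. Put $\rho=bd$ and $\delta=1/(8\rho)$. For $U\subseteq P$, let $\ell_U(r)$ be the number of jobs of $U$ whose *original batch* uses resource $r$. Then $\sum_r\ell_U(r)\le\rho|U|$.

*Step 1: the private resources.* We build a rooted tree. Its nodes are pairs $(A,Q)$, where $\emptyset\ne Q\subseteq P$ and every job of $Q$ uses all the resources of $A$. The root is $(\emptyset,P)$.

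At a node $(A,Q)$, set $U_1=Q$. For $j=1,\dots,\rho+1$, define

$$H_j=\{r\notin A\cup H_1\cup\dots\cup H_{j-1}:\ \ell_{U_j}(r)>\delta|U_j|\},$$

$$U_{j+1}=\{v\in U_j: R(v)\cap H_j=\emptyset\}.$$

Let $H^*=H_1\cup\dots\cup H_{\rho+1}$, and call $W=U_{\rho+2}$ the *residue* of the node. Assign each job of $Q\setminus W$ to one resource $r\in H^*$ that it uses. Each nonempty group $Q_r$ obtained in this way gives a child $(A\cup\{r\},Q_r)$.

Since $|H_j|\le\rho/\delta$, we have $|H^*|\le g:=8\rho^2(\rho+1)$. The depth is at most $d$, so the tree has at most $\nu:=1+g+\dots+g^d$ nodes. The residues partition $P$.

Let $Z$ be the union of the sets $H^*$ over all nodes, and put $z=\nu g$. Every set $A$ is contained in $Z$. At each node, for $j\le\rho+1$, we have:

- (i) If $r\notin A\cup H^*$, then $\ell_{U_j}(r)\le\delta|U_j|$.
- (ii) If $r\notin A\cup H_j$, then at most $\delta|U_j|$ jobs of $U_j$ use $r$.

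Property (i) holds by definition. For (ii), if $r$ belongs to an earlier set $H_i$, then no job of $U_j$ uses it. Otherwise $\ell_{U_j}(r)\le\delta|U_j|$.

*Step 2: the public labels.* Put $\varepsilon=1/(8b\nu)$. We claim that $(a,c)$ can be chosen so that, at every node:

- (iii) For each $U=U_j$ with $j\le\rho+1$, and each public label $\beta$, we have $\sum_{h(r)=\beta}\ell_U(r)\le2\delta|U|$.
- (iv) At most $\varepsilon|W|$ jobs of the residue $W$ are bad.

Choose $(a,c)$ at random. For a nonempty $U=U_j$, let $\Phi$ be the sum of $\ell_U(r)\ell_U(r')$ over the ordered pairs $r\ne r'$ with equal labels. Its expectation is at most $\rho^2|U|^2/\kappa$.

Suppose the sum in (iii) equals $\sigma>2\delta|U|$ for some label. By (i),

$$\Phi\ge\sigma^2-\delta|U|\sigma>2\delta^2|U|^2 .$$

By Markov's inequality, this has probability at most $\rho^2/(2\delta^2\kappa)$.

A given job is bad with probability at most $\rho^2/\kappa$. Hence (iv) fails for a given residue with probability at most $\rho^2/(\varepsilon\kappa)$. There are at most $\nu(\rho+2)$ events to avoid, so a sufficiently large constant $\kappa$ proves the claim.

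*Step 3: the exchanges.* Treat the residues in order of nondecreasing size. While the current residue contains a bad job $v$, we exchange $v$ with another job of $P$ so that both become good. Such an exchange preserves the batches and makes no good job bad.

Let $v$ be a bad job in the residue $W$ of $(A,Q)$. By (iv) and the order of treatment, the number of exchanges so far, including the present one, is at most $\nu\varepsilon|W|$.

Let $S$ be the current batch of $v$. It uses at most $\rho$ resources, and $H_1,\dots,H_{\rho+1}$ are disjoint. So some $H_j$ contains no resource used by $S$. Put $U=U_j\supseteq W$, and discard three kinds of jobs $v'\in U$.

1. Discard those whose original batch is $S$ or has already been modified. There are at most $2b\nu\varepsilon|W|\le|U|/4$ of them.

2. Discard those that share a label with a job of $S\setminus\{v\}$. A resource used by $S\setminus\{v\}$ lies outside $H_j$. It also lies outside $A$, since $v$ uses $A$. It therefore excludes at most $2\delta|U|$ jobs, by (ii) if it is private and by (iii) if it is public. The total is at most $2\rho\delta|U|=|U|/4$.

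3. Discard those whose original batch uses the label of some $r\in R(v)\setminus A$. Since $v\in W$, such an $r$ lies outside $H^*$. By (i) or (iii), it excludes at most $2\delta|U|$ jobs. The total is again at most $|U|/4$.

Some job $v'\in U$ remains, and it lies in an unmodified batch $S'\neq S$. Exchange $v$ and $v'$.

By rule 2, $v'$ is now good. By rule 3, no label of $R(v)\setminus A$ occurs in $S'\setminus\{v'\}$. The resources of $A$ have private labels and are used by $v'$, so their labels do not occur there either. Hence $v$ is good as well. ∎

### 3.2 The algorithm

Number the jobs so that $w(v_1)\le\dots\le w(v_n)$. The *leader* of a batch is its job of largest index.

A *state* at stage $i$ consists of a set $P\subseteq\{v_1,\dots,v_i\}$ of waiting jobs and a partition of $\{v_1,\dots,v_i\}\setminus P$ into batches. Its cost is that of the partition. The *signature* of $P$ under a code $h$ records, for each set of labels, the number of jobs $v\in P$ for which $h(R(v))$ is that set. A code has a constant number of labels, so it admits polynomially many signatures.

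Algorithm `POOL` starts with the empty state and performs the following steps for $i=1,\dots,n$:

1. From each retained state, with waiting set $P$, generate the state in which $v_i$ is added to $P$.
2. For each $B\subseteq P$ such that $B\cup\{v_i\}$ is a batch, also generate the state in which this batch is scheduled.
3. For each code and each signature, retain one cheapest generated state having that signature under that code, if there is one.

It outputs a cheapest final state with $P=\emptyset$.

**Proof of Proposition 2.** Polynomially many states are retained at each stage, and each has $O(n^{b-1})$ successors. The running time is therefore polynomial.

Let $\phi_i(P)$ be the least cost of a partition of $P\cup\{v_{i+1},\dots,v_n\}$ into batches whose leaders all have index greater than $i$. Put $\phi_i(P)=\infty$ if there is no such partition. Then $\phi_0(\emptyset)$ is the optimum, and $\phi_n(P)$ is finite only for $P=\emptyset$. According to whether $v_i$ is a leader or not,

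$$\phi_{i-1}(P)=\min\Big\{\phi_i(P\cup\{v_i\}),\ \min_B\big(w(v_i)+\phi_i(P\setminus B)\big)\Big\},$$

with $B$ as in step 2. Hence steps 1 and 2 preserve the minimum, over all states, of the cost plus $\phi$. We show that step 3 preserves it too.

Take a generated state with waiting set $P$ and $\phi_i(P)<\infty$. Apply Lemma 2 to $P$ and a partition attaining $\phi_i(P)$, and let $h$ be the resulting code. Some retained state is no more expensive and has a waiting set $P'$ with the same signature under $h$.

In the permuted partition, replace the jobs of $P$ bijectively by jobs of $P'$ with the same label sets. All jobs of $P$ were good, so the result is a partition into batches. The leaders have not changed. Thus $\phi_i(P')\le\phi_i(P)$. ∎

**Corollary 1.** *TSS is polynomial on line graphs of multigraphs with bounded matching number, and on replications of graphs of bounded order.*

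**Proof.** In the first case take $d=2$, and let $b$ be the bound on the matching number. In the second, let the resources be the nodes and edges of the type graph. A type uses itself and its incident edges, and both $b$ and $d$ are at most the order of the graph. ∎

## 4 Beyond cographs

Remarks 9 and 13 of [7] give small instances in which one must choose between an additional long slot and an additional short one. We now let many such choices share the same frame.

**Proposition 3.** *TSS is strongly NP-hard on replications of the graphs $nP_4$. In particular, it is strongly NP-hard on proper interval graphs.*

**Proof.** We reduce from VERTEX COVER. Use levels $1,\dots,N$, with all $\lambda_i=1$. One component is a clique with one job of each level, so $f_i\ge i$.

For each edge $ij$ of $F$, with $i<j$, add a replication of $P_4$ in which:

- $J_1$ and $J_4$ each have $i$ jobs of level $i$;
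- $J_2$ has one job of level $j$;
- $J_3$ has $j-i$ jobs of level $j$.

Lemma 1 gives $f_i+f_j\ge i+j+1$. Hence $\{i:f_i>i\}$ is a vertex cover. By (1), the cost is at least $N(N+1)/2+\tau(F)$, where $\tau(F)$ is the minimum size of a vertex cover.

Conversely, let $X$ be a vertex cover. Put $f_i=i+1$ for $i\in X$, and $f_i=i$ otherwise. Consider an edge $ij$ with $i<j$.

- If $j\in X$, place $J_1$ and $J_4$ in slots $1,\dots,i$, and $J_2\cup J_3$ in slots $i+1,\dots,j+1$.
- If $i\in X$, place $J_2$ in slot 1, $J_1$ in slots $2,\dots,i+1$, $J_4$ in slots $1,\dots,i$, and $J_3$ in slots $i+1,\dots,j$.

The optimum is therefore $N(N+1)/2+\tau(F)$. ∎

**Corollary 2.** *Let $\mathcal G$ be closed under disjoint union. Then $\mathrm{TSS}(\mathcal G)$ is polynomial if all members of $\mathcal G$ are cographs, and strongly NP-hard otherwise.*

**Proof.** The first case is Proposition 21 of [7]. In the second, take copies of a member containing an induced $P_4$, leave its other types empty, and apply Proposition 3. ∎

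A graph is *$P_4$-sparse* if no five of its nodes contain two induced $P_4$'s. Araújo, Linhares Sales and Sau [2] gave a 2-approximation for TSS on these graphs and left the complexity open.

**Proposition 4.** *TSS is strongly NP-hard on $P_4$-sparse graphs.*

**Proof.** In the preceding reduction, use a different component for the edge $ij$. Take a path $v_1v_2v_3v_4$ with levels $i,j,j,i$. Join it completely to a clique having $i-1$ jobs of level $i$ and $j-i-1$ jobs of level $j$. Every component contains at most one induced $P_4$, so the graph is $P_4$-sparse.

Suppose $f_i=i$ and $f_j=j$. Then the clique leaves two slots for the path, and at most one of them has level at most $i$. This slot must hold both $v_1$ and $v_4$. The jobs $v_2,v_3$ then need two further slots, which is impossible. So $\{i:f_i>i\}$ is again a vertex cover.

Conversely, given a vertex cover $X$, use the same frame as before. Place the clique jobs of level $i$ in the first $i-1$ slots.

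- If $i\in X$, place $\{v_1,v_3\}$ and $\{v_2,v_4\}$ in slots $i$ and $i+1$, and the remaining jobs in slots $i+2,\dots,j$.
- If $j\in X$, place $\{v_1,v_4\}$ in slot $i$, and the remaining jobs in slots $i+1,\dots,j+1$. ∎

## 5 The edge coloring model

### 5.1 A second hard case

**Proposition 5.** *TSS is strongly NP-hard on replications of the graphs $T_n$.*

**Proof.** We reduce from CLIQUE with clique size $k\ge2$. Put $\mu=k(k-1)/2$, and assume $\mu\le M$. The levels are numbered $0,\dots,N+1$. We set $\lambda_0=\lambda_{N+1}=k+1$, and $\lambda_i=1$ otherwise.

There are $D=M+N+2$ pairwise incompatible *hub jobs*, all of level $N+1$. Each is joined to its own pendant clique, as follows.

- One hub job, the *ruler*, has $\mu$ pendant jobs of level 0 and one of each level $1,\dots,N$.
- Each of $N+1$ hub jobs, the *fillers*, has $\mu$ pendant jobs of level 0.
- For each edge $ij$ of $F$, with $i<j$, one hub job has $\mu+i$ pendant jobs of level $i$ and $j-i$ of level $j$.

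If these jobs fit a frame, then $f_i\ge\mu+i$ for $0\le i\le N$, and $f_{N+1}\ge D$. Let $\Lambda$ be the value of (1) at these lower bounds. We claim that cost at most $\Lambda+k$ is attainable exactly when $F$ has a clique of size $k$.

Suppose it is attained. Then $f_0=\mu$ and $f_{N+1}=D$, and the set $X=\{i\in\{1,\dots,N\}:f_i>\mu+i\}$ has at most $k$ elements. Every slot contains a hub job.

The ruler and the fillers cannot lie in the $\mu$ slots of level 0, because their pendant jobs need all of those slots. These slots therefore contain the hub jobs of $\mu$ edges. For such an edge $ij$, the hub job and its pendant clique give $f_i\ge\mu+i+1$ and $f_j\ge\mu+j+1$. Thus $X$ spans $\mu$ edges, and it is a clique of size $k$.

Conversely, let $X$ be a clique of size $k$. Start from the lower bounds and add 1 to $f_i$ for each $i\in X$. Place the hub jobs of the edges inside $X$ in slots $1,\dots,\mu$. Place the fillers in slots $\mu+1,\dots,\mu+N+1$, and the other hub jobs in the remaining slots.

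For an edge inside $X$, the pendant clique has at most $f_l-1$ jobs of level at most $l$, for every $l\le N$. By (F), it fits while avoiding the slot of its hub job. The pendant clique of a filler fits the first $\mu$ slots. Every other pendant clique fits the first $f_N\le\mu+N+1$ slots, and these do not contain its hub job. ∎

### 5.2 The classification

A hypergraph has *rank at most $d$* if its edges are nonempty and have at most $d$ elements. Unused resources are ignored. Let $\alpha^*(H)$ be the stability number of the union of those components of $L(H)$ that contain an induced $P_4$. The following lemma is a Ramsey-type argument of a familiar kind.

**Lemma 3.** *If $H$ has rank at most $d$, and $L(H)$ has no induced $nP_4$ and no induced $T_n$, then $\alpha^*(H)$ is bounded by a function of $n$ and $d$.*

**Proof.** Fewer than $n$ components contain an induced $P_4$. Fix one of them, and let $V_0,V_1,\dots$ be its distance layers from some node. There are fewer than $5n$ layers, since an induced $P_{5n}$ contains an induced $nP_4$. It suffices to show that $\alpha(V_{j+1})\le nd^2\alpha(V_j)$, where $\alpha$ denotes the stability number.

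A maximal stable set of $V_j$ uses at most $d\alpha(V_j)$ resources, and every node of $V_j$ uses one of them. So $V_j$ is covered by at most $d\alpha(V_j)$ cliques.

Let $I\subseteq V_{j+1}$ be stable, and let $Q$ be one of these cliques. Choose a minimal $Q'\subseteq Q$ having the same neighbors in $I$ as $Q$. Each node of $Q'$ has a neighbor in $I$ that is adjacent to no other node of $Q'$. This gives an induced $T_{|Q'|}$, so $|Q'|<n$.

A node has at most $d$ neighbors in $I$, so $Q$ has at most $nd$ neighbors in $I$. Every node of $I$ has a neighbor in $V_j$, and the inequality follows. ∎

**Proposition 6.** *Fix $d$. Let $\mathcal H$ be a class of hypergraphs of rank at most $d$, closed under isomorphism and under deletion of edges. If $\alpha^*$ is bounded on $\mathcal H$, then $\mathrm{ETSS}(\mathcal H)$ is polynomial. Otherwise it is strongly NP-hard.*

**Proof.** Suppose $\alpha^*\le a$ on $\mathcal H$. The jobs whose types lie in the $P_4$-free components of $L(H)$ form a module inducing a cograph. By Proposition 1, replace them by a clique whose jobs use a single new resource. Every stable set now has at most $a+1$ jobs, so Proposition 2 applies with $b=a+1$.

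Suppose $\alpha^*$ is unbounded. By Lemma 3 and closure under deletion, either every $nP_4$ or every $T_n$ is the line graph of a member of $\mathcal H$. To apply Proposition 3 or 5, we must construct such members in polynomial time.

Divide such a member into $n$ *pieces*. These are the components of $nP_4$, or the pairs formed by a pendant node of $T_n$ and its neighbor. Each piece uses at most $4d$ resources.

By the sunflower lemma [9], any sufficiently large family of sets of bounded size contains $n$ sets whose pairwise intersections all coincide. Together with the pigeonhole principle, this gives, for every $n$, a member consisting of $n$ copies of one piece. The copies agree on a common set of resources and are otherwise disjoint.

There are finitely many choices for the piece and its common set. One choice works for infinitely many $n$, and hence, by deletion, for all $n$. This fixed choice gives the required construction. ∎

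**Corollary 3.** *Let $\mathcal H$ be a subgraph-closed class of graphs. If it contains all $nP_5$ or all $Y_n$, then $\mathrm{ETSS}(\mathcal H)$ is strongly NP-hard. Otherwise it is polynomial.*

**Proof.** The graph $L(H)$ has an induced $nP_4$ exactly when $H$ has a subgraph $nP_5$. For $n\ge4$, it has an induced $T_n$ exactly when $H$ has a subgraph $Y_n$. Hardness follows from Propositions 3 and 5. The other case follows from Lemma 3 and Proposition 6. ∎

## 6 The node coloring model

### 6.1 Subdivided stars

The trees $Y_n$ are hard in the edge model, but they turn out to be easy in the node model. In a replication of $Y_n$, let $K$ be the central clique. Let $(A_j,B_j)$ be the cliques of leg $j$, with $A_j$ adjacent to $K$.

**Lemma 4.** *Mark each slot of a frame as inner or outer. Let $x_i$ and $u_i$ count the inner and the outer slots of level at most $i$, with $x_0=u_0=0$. The jobs fit with $K$ in inner slots and every $A_j$ in outer slots if and only if*

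$$x_i\ge K(i),\qquad x_i+u_l\ge B_j(i)+A_j(l)\qquad\text{for all } j \text{ and } 0\le i\le l\le L. \tag{2}$$

**Proof.** Once the slots are marked, $K$ and the individual legs can be placed independently. The condition for $K$ is (F).

A leg is a clique, so placing it is a bipartite matching problem. For $i\le l$, consider the jobs of $B_j$ of level at most $i$ and the jobs of $A_j$ of level at most $l$. They must use distinct slots among the $x_i+u_l$ slots that are inner of level at most $i$ or outer of level at most $l$. This proves necessity.

Conversely, take any set of jobs of the leg. Let $i$ be the largest level of its jobs in $B_j$, or 0 if it has none. Let $l$ be the largest level of all its jobs. The set has at most $B_j(i)+A_j(l)$ jobs, and exactly $x_i+u_l$ slots are available to it. Hall's theorem applies. ∎

Every placement has this form: mark as inner the slots that meet $K$.

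**Proposition 7.** *TSS is polynomial on replications of the trees $Y_n$.*

**Proof.** By Lemma 4, we must minimize $\sum_i\lambda_i(x_i+u_i)$ over nondecreasing integer sequences satisfying (2), with $x_0=u_0=0$. After changing the sign of each $u_i$, every constraint has at most one coefficient $+1$, at most one coefficient $-1$, and no other nonzero coefficient. The matrix is therefore totally unimodular, and linear programming solves the problem. The legs are then placed by bipartite matching. ∎

### 6.2 Complexity results

We show that one more path destroys this property. Both reductions use the following construction.

The clique $K$ has three jobs of each level. One leg has three jobs of each level in $A_j$, and $B_j=\emptyset$. Their inequalities (2) say exactly that

$$x_i=3i+p_i,\qquad u_i=3i+q_i,\qquad p_i,q_i\ge0 .$$

The frame has profile $f_i=6i+p_i+q_i$. Any choice of $p_i,q_i\in\{0,1\}$ gives nondecreasing sequences $x$ and $u$.

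For $1\le i\le l$, a *link* $(i,l)$ is a leg with $3l$ jobs of level $l$ in $A_j$ and $3i+1$ jobs of level $i$ in $B_j$. For this leg, $B_j(i')\le3i'$ whenever $i'\ne i$, and $A_j(l')\le3l'-3$ whenever $1\le l'\ne l$. Its inequalities (2) therefore reduce to the single condition

$$p_i+q_l\ge1. \tag{3}$$

**Proposition 8.** *TSS is strongly NP-hard on replications of the graphs $Y_n+P_4$.*

**Proof.** We reduce from VERTEX COVER, with all $\lambda_i=1$. Levels $1,\dots,N$ represent the nodes of $F$. Each edge $vv'$ receives two further consecutive levels $i$ and $i+1$, where $i\in\{N+1,N+3,\dots\}$. We add the links $(v,i)$ and $(v',i+1)$.

In the separate $P_4$, the cliques $J_1,J_4$ have jobs only at these levels $i$, and $J_2,J_3$ only at the levels $i+1$. Their numbers are determined by

$$J_1(i)=4i+1,\qquad J_4(i)=4i,\qquad J_2(i+1)=J_3(i+1)=2i+3 .$$

We claim that the minimum of $\sum_l(p_l+q_l)$ is $M+\tau(F)$. This suffices by (1).

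Lemma 1 gives $f_i+f_{i+1}\ge12i+7$. So the two levels of each edge contribute at least 1 to the sum. Put $X=\{v\le N:p_v\ge1\}$. By (3), an edge with no end in $X$ contributes at least 2. Adding one end of each such edge to $X$ gives a vertex cover. Hence the sum is at least $M+\tau(F)$.

Conversely, let $X$ be a vertex cover, and put $p_v=1$ for $v\in X$. For each edge, put $q=1$ on exactly one of its two levels. If the edge has an end outside $X$, choose the level linked to that end. All other $p$ and $q$ are zero. The links are satisfied, and it remains to place the $P_4$.

We reserve slots for the three compatible pairs $J_1J_4$, $J_1J_3$ and $J_2J_4$. None is reserved at levels up to $N$. At the two levels of an edge, the cumulative numbers reserved for the three pairs are:

| | up to level $i$ | up to level $i+1$ |
|---|---|---|
| if $q_i=1$ | $(2i,\ 2i+1,\ 2i)$ | $(2i,\ 2i+3,\ 2i+3)$ |
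| if $q_{i+1}=1$ | $(2i+1,\ 2i,\ 2i-1)$ | $(2i+1,\ 2i+3,\ 2i+3)$ |

Each coordinate is nondecreasing, also from one edge to the next. The triples sum to $f_i$ and $f_{i+1}$ respectively, so the reservations can be made.

Up to level $i$, there are $4i+1$ slots reserved for $J_1$ and $4i$ for $J_4$. There are at least $2i-1$ for each of $J_2,J_3$, and $J_2(i)=J_3(i)\le2i-1$. Up to level $i+1$, there are $2i+3$ slots for each of $J_2,J_3$. All four cliques fit, by (F). ∎

**Proposition 9.** *TSS is strongly NP-hard on replications of the trees $Y_n^+$.*

**Proof.** We reduce from CLIQUE, with $k\ge2$ and $\mu=k(k-1)/2\le M$. Number the edges $e=1,\dots,M$. Edge $e$ has levels $2e-1$ and $2e$, both with $\lambda=k+1$. Node $v$ has level $2M+v$, with $\lambda=1$.

For each edge $e$, add the link $(2e-1,2e-1)$. For both ends $v$ of $e$, add the link $(2e-1,2M+v)$.

The long leg consists of cliques $J_2,J_3,J_4$, in this order, with $J_2$ adjacent to $K$:

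- $J_2$ has $3M+\mu$ jobs of level $2M$;
- $J_3$ has five jobs of each level $2e$;
- $J_4$ has seven jobs of each level $2e-1$.

We ask whether the jobs fit a frame with $\sum_i\lambda_i(p_i+q_i)\le(k+1)M+k$.

Suppose they do, and mark as inner the slots meeting $K$. The links and the bound force

$$p_{2e-1}+q_{2e-1}=1,\qquad p_{2e}=q_{2e}=0\qquad(1\le e\le M).$$

Moreover, $X=\{v:q_{2M+v}\ge1\}$ has at most $k$ elements. Call $e$ *selected* if $q_{2e-1}=1$. By (3), both ends of a selected edge lie in $X$.

The frame has seven slots of each level $2e-1$ and five of each level $2e$. By induction on the level, the clique $J_3\cup J_4$ fills these slots, each job lying in a slot of its own level. Thus $J_2$ can use only the outer slots of the levels $2e-1$. Their number is

$$\sum_e(3+q_{2e-1}).$$

So at least $\mu$ edges are selected, and $X$ is a clique of size $k$.

Conversely, let $X$ be a clique of size $k$. Put $q_{2M+v}=1$ for $v\in X$. Put $q_{2e-1}=1$ for the edges inside $X$, and $p_{2e-1}=1$ for the other edges. All other values are zero. The bound and all the links are satisfied. Place each job of $J_3\cup J_4$ at its own level, and place $J_2$ in the $3M+\mu$ outer slots of the levels $2e-1$. ∎

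### 6.3 The classification

**Proposition 10.** *Let $\mathcal G$ be a subgraph-closed class of graphs. If it contains all $nP_4$, or all $Y_n+P_4$, or all $Y_n^+$, then $\mathrm{TSS}(\mathcal G)$ is strongly NP-hard. Otherwise it is polynomial.*

**Proof.** Hardness follows from Propositions 3, 8 and 9.

In the other case, there is a constant $n$ such that no $\Gamma\in\mathcal G$ has $nP_4$, $Y_n+P_4$ or $Y_n^+$ as a subgraph. Recall that a connected graph without a subgraph $P_4$ is a triangle or a star, where single nodes and single edges count as stars. All of these are cographs. We can decide by exhaustive search which of the following two cases holds.

*Case 1: $\Gamma$ has no subgraph $Y_{n+4}$.* Let $X$ be the node set of a maximal family of disjoint subgraphs $P_4$. Then $|X|<4n$, and the components of $\Gamma-X$ are stars and triangles.

The components with no neighbor in $X$ together form a module inducing a cograph. Contract it, using Proposition 1.

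Each node of $X$ has neighbors in fewer than $n+4$ components with at least two nodes, since otherwise it is the center of a $Y_{n+4}$. Add to $X$ a center of each such star and the nodes of each such triangle. The resulting set $X'$ has bounded size and meets every remaining edge.

The nodes outside $X'$ with a given neighborhood form a stable module. Contracting these modules leaves at most $|X'|+2^{|X'|}$ types, and Corollary 1 applies.

*Case 2: $\Gamma$ has a subgraph $Y_{n+4}$, with center $c$.* A path on four nodes meets at most four of its legs. Hence $\Gamma-c$ has no subgraph $P_4$, as this would give $Y_n+P_4$. Likewise, no path on four nodes starts at $c$, as this would give $Y_n^+$.

Let $D$ be a component of $\Gamma-c$. It is a star or a triangle.

- If $c$ is adjacent to no node of $D$, then $D$ is a module, and we contract it.
- If $D$ is an edge with both ends adjacent to $c$, we contract it as well.
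- If $D$ has at least three nodes and contains a neighbor of $c$, then $D$ is a star and only its center is adjacent to $c$. Any other situation gives a path on four nodes starting at $c$. We contract the leaves of $D$.

Every component of $\Gamma-c$ is now a single node, or an edge with exactly one end adjacent to $c$. Since types may be empty, the instance is a replication of some $Y_{n'}$. Proposition 7 applies. ∎

**Remark 1.** Both dichotomies allow arbitrarily many jobs of each type. They do not classify the instances with exactly one job per type. Nor does Proposition 10 extend unchanged to classes closed only under induced subgraphs: cographs, and graphs without three independent nodes, are further polynomial cases.

**Remark 2.** The exponent in Proposition 2 grows quickly with $b$ and $d$. We do not know whether it can be made independent of them.
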